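# On a Simple Proof of the WeightME Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a probabilistic neurosymbolic model requires the gradient of a weighted model count. The main result of Maene, Derkinderen and De Raedt (2024) is that, under a margin condition, their estimator WeightME approximates this gradient from constantly many model samples, and therefore with logarithmically many SAT calls. The second conclusion imports the theory of hash-based counting and sampling. We give a short, self-contained proof of the whole result that never estimates the number of models. Random parity constraints pair up the models, and a random walk moves from a model to its partner. Symmetry and one union bound show that this walk mixes in a constant number of steps on every formula.

## 1 Introduction

Many neurosymbolic systems learn by raising the probability that the predictions of a neural network satisfy a logical formula. This probability is a weighted model count (WMC), and its derivatives are NP-hard to approximate. Maene et al. (2024) proposed to estimate them from sampled models of the formula. Their estimator, WeightME, is unbiased and probably approximately correct with a constant number of exact samples (their Theorems 5.2 and 5.3). With approximate samples, it needs logarithmically many SAT calls (their Section 5.1).

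Most of the difficulty lies in this last claim, for which they appeal to the hashing literature. The standard argument there first estimates the number of models. It then chooses a hash length from the estimate, shows that a random cell of the hash is well behaved, and accounts for failures in both stages. We show that *the counting stage can be removed altogether*.

In Section 2, we state the theorem. In Section 3, we reduce it to the estimation of a single marginal. This is a condensed form of the original argument, arranged to cover exact and approximate samples at once.

Section 4 contains the new argument, a symmetric random walk that produces the samples. It needs no approximate counter, no concentration bound for cell sizes, and no analysis of failed trials. The only outside result in the proof is Hoeffding's inequality for coin flips, which we also prove in Appendix A. Section 5 compares the proof with earlier ones.

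## 2 Weighted Model Counting

Let $\phi$ be a propositional formula on $n$ variables. An *interpretation* $I$ contains one literal of each variable, and it is a *model* if it satisfies $\phi$. Each variable $y$ has a weight $w(y)\in[0,1]$. We put $w(\neg y)=1-w(y)$ and $P(I)=\prod_{l\in I}w(l)$.

**Definition 2.1.** The *weighted model count* is $\mathrm{WMC}(\phi)=\sum_{M\models\phi}P(M)$, which we assume to be positive. An *exact sample* is a random model that equals $M$ with probability $P(M)/\mathrm{WMC}(\phi)$.

Throughout, we fix a variable $x$ with $0<w(x)<1$ and write

$$
p=w(x),\qquad q=P(x\mid\phi),\qquad g=\frac{\partial\ln \mathrm{WMC}(\phi)}{\partial w(x)} .
$$

Thus $q$ is the probability that an exact sample contains $x$.

**Definition 2.2** (Maene et al., 2024). The *WeightME* estimate from models $M_1,\dots,M_s$ is

$$
\hat g=\frac1s\sum_{i=1}^s\left(\frac{\mathbb 1(x\in M_i)}{p}-\frac{\mathbb 1(x\notin M_i)}{1-p}\right).
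$$

**Example 1.** Let $\phi=x\lor y$ with both weights equal to $1/2$. As bit strings, the models are $01$, $10$ and $11$, so $q=2/3$. Since $\mathrm{WMC}(\phi)=(1+p)/2$, we have $g=2/3$. An exact sample contributes $2$ with probability $2/3$ and $-2$ otherwise, which averages to $g$.

We call $\hat g$ an *$(\epsilon,\delta)$-approximation* of $g$ if $\Pr(|\hat g-g|>\epsilon|g|)\le\delta$. A *SAT call* returns some satisfying assignment of a formula, or reports that there is none.

**Theorem 2.3.** *Let $\epsilon>0$ and $0<\delta<1$. In (b) and (c), assume that $|q-p|>\lambda>0$.*

**(a)** *With exact samples, $\mathbb E\,\hat g=g$.*

**(b)** *With $s\ge \ln(2/\delta)/(2\epsilon^2\lambda^2)$ independent exact samples, $\hat g$ is an $(\epsilon,\delta)$-approximation of $g$.*

**(c)** *Let the weights be given as fractions with denominators at most $2^b$, where $b\ge1$ is an integer. Put $s=\lceil 2\ln(2/\delta)/(\epsilon^2\lambda^2)\rceil$, and let $t\ge0$ be the least integer with $(8/9)^t\le\epsilon\lambda/2$. Using at most*

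$$
1+st\,\bigl(\lceil\log_2(nb+3)\rceil+1\bigr)
$$

*SAT calls, and time polynomial in $|\phi|,b,s,t$, one can generate $s$ models for which $\hat g$ is an $(\epsilon,\delta)$-approximation of $g$ and $|\mathbb E\,\hat g-g|\le\epsilon|g|/2$.*

This statement matches the original as follows.

1. Scaling does not change a relative error. So if $\mathrm{WMC}(\phi)$ is given, $\mathrm{WMC}(\phi)\,\hat g$ has the same guarantees as an estimate of $\partial\mathrm{WMC}(\phi)/\partial w(x)$.
2. Parts (a) and (b) are Theorems 5.2 and 5.3 of Maene et al., with the same hypotheses and the same constant in the sample bound.
3. Part (c) makes their bound on SAT calls explicit. For fixed $\epsilon,\delta,\lambda$ and weights of polynomial bit length, it is $O(\log n)$.

## 3 From Marginals to $\nabla\mathrm{WMC}$

The derivative and its estimate are two values of the same affine function,

$$
\ell(z)=\frac{z-p}{p(1-p)},\qquad\text{for which}\qquad \ell(1)=\frac1p,\quad \ell(0)=-\frac1{1-p}.
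$$

Indeed, $\hat g=\ell(\hat q)$, where $\hat q$ is the fraction of the $s$ models that contain $x$. Moreover, $P(M)$ depends on $p$ through a single factor $p$ or $1-p$, so $\partial P(M)/\partial p=P(M)\,\ell(\mathbb 1(x\in M))$. Summing over the models and dividing by $\mathrm{WMC}(\phi)$ gives $g=\ell(q)$.

Exact samples have $\mathbb E\,\hat q=q$, which proves **Theorem 2.3(a)**.

**Lemma 3.1.** *Assume $|q-p|>\lambda>0$. Let $M_1,\dots,M_s$ be independent random models, each containing $x$ with probability $r$, where $|r-q|\le\eta<\epsilon\lambda$. Then*

$$
|\mathbb E\,\hat g-g|\le\frac{\eta}{\lambda}\,|g|
\qquad\text{and}\qquad
\Pr\bigl(|\hat g-g|>\epsilon|g|\bigr)\le2e^{-2s(\epsilon\lambda-\eta)^2}.
$$

*Proof.* From $\hat g=\ell(\hat q)$ and $g=\ell(q)$ we get

$$
\frac{\hat g-g}{g}=\frac{\hat q-q}{q-p}.
$$

Taking expectations gives the first bound. A relative error above $\epsilon$ forces $|\hat q-r|>\epsilon\lambda-\eta$. The second bound is then Hoeffding's inequality, $\Pr(|\hat q-r|\ge\gamma)\le2e^{-2s\gamma^2}$ for $\gamma>0$. ∎

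The case $\eta=0$ proves **Theorem 2.3(b)**. For part (c), it remains to produce samples whose marginal is correct up to an additive constant.

## 4 Model Sampling without Counting

### 4.1 The partner walk

We first sample almost uniformly from a nonempty set $S\subseteq\{0,1\}^N$ that is defined by a formula. Sums and inner products of bit vectors are taken modulo 2.

**Definition 4.1.** One step of the *partner walk* from $u\in S$ is as follows. Draw $a_1,\dots,a_{N+1}\in\{0,1\}^N$ independently and uniformly, and consider the cells

$$
C_j(u)=\{v\in S:\ a_i\cdot v=a_i\cdot u\ \text{ for all } i\le j\},\qquad 0\le j\le N+1 .
$$

Call $v\ne u$ the *partner* of $u$ if $C_j(u)=\{u,v\}$ for some $j$. If $u$ has a partner, move there with probability $1/2$. In all other cases, stay at $u$.

The cells of $u$ are nested, so $u$ has at most one partner.

**Example 2.** Let $S=\{01,10,11\}$ as in Example 1. The vector $a_1=10$ splits $S$ into $\{01\}$ and $\{10,11\}$. So $10$ and $11$ are partners, while $01$ has none.

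**Theorem 4.2.** *A step of the partner walk takes at most $\lceil\log_2(N+3)\rceil+1$ SAT calls. From any starting point, the position $u_t$ after $t$ steps satisfies*

$$
\left|\Pr(u_t\in E)-\frac{|E|}{|S|}\right|\le\left(\frac89\right)^t\qquad\text{for every }E\subseteq S .
$$

*Proof.* Write $K(u,v)$ for the probability of a step from $u$ to $v$.

**Cost.** One SAT call finds an element of $C_j(u)\setminus\{u\}$ or shows that there is none. These $N+2$ sets decrease with $j$. Hence a binary search with at most $\lceil\log_2(N+3)\rceil$ calls either shows that all are empty, so that $u$ has no partner, or finds the last nonempty one together with an element $v$. One more call tests whether $v$ is its only element. If so, $v$ is the partner, and otherwise there is none.

**Symmetry.** If $C_j(u)=\{u,v\}$, then $C_j(v)=\{u,v\}$. Hence $K(u,v)=K(v,u)$, and the uniform distribution $\pi$ on $S$ satisfies $\pi K=\pi$.

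**Lower bound.** We claim that

$$
K(u,v)\ge\frac1{9|S|}\qquad\text{for all }u,v\in S. \tag{1}
$$

As $K(u,u)\ge1/2$, we may assume $v\ne u$. Choose the integer $j$ with $\alpha=|S|/2^j\in(\frac13,\frac23]$. It satisfies $1\le j\le N+1$.

The point $v$ lies in $C_j(u)$ with probability $2^{-j}$. For any third point $z\in S$, the vectors $u+v$ and $u+z$ are distinct and nonzero, and hence linearly independent modulo 2. So $v$ and $z$ both lie in $C_j(u)$ with probability $4^{-j}$. A union bound over $z$ gives

$$
\Pr\bigl(C_j(u)=\{u,v\}\bigr)\ \ge\ 2^{-j}-|S|\,4^{-j}\ =\ \frac{\alpha(1-\alpha)}{|S|}\ \ge\ \frac{2}{9|S|}.
$$

On this event the walk moves to $v$ with probability $1/2$, which proves (1).

**Contraction.** For any distribution $\mu$ on $S$, the entries of $\mu-\pi$ sum to zero. Therefore

$$
(\mu K-\pi)(v)=\sum_{u\in S}\bigl(\mu(u)-\pi(u)\bigr)\left(K(u,v)-\frac1{9|S|}\right).
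$$

The last factor is nonnegative by (1), and its sum over $v$ is $8/9$. So $\|\mu K-\pi\|_1\le\frac89\|\mu-\pi\|_1$. The initial distance is at most $2$, and the probabilities of an event under two distributions differ by at most half their $\ell_1$ distance. ∎

The size of $S$ enters only through the choice of $j$ in the analysis. The walk does not need to know it, which is why no counter appears.

### 4.2 From the walk to the gradient

To apply the walk, we realize each weight by comparing a uniform integer with a threshold.

*Proof of Theorem 2.3(c).* Write $w(y)=c_y/d_y$ with integers $0\le c_y\le d_y$ and $1\le d_y\le2^b$. Read a string $u$ of $N=nb$ bits as one $b$-bit integer $u[y]$ for each variable $y$. Let $M(u)$ be the interpretation in which $y$ is true exactly when $u[y]<c_y$, and set

$$
S=\{u:\ u[y]<d_y\text{ for all }y,\ \text{ and }M(u)\models\phi\}.
$$

This set is defined by a formula of size polynomial in $|\phi|$ and $b$. Each model $M$ has exactly $P(M)\prod_y d_y$ preimages in $S$. So $S$ is nonempty, and $E=\{u\in S:x\in M(u)\}$ satisfies $|E|/|S|=q$.

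Find a point of $S$ with one SAT call and fix it. From this point, run $s$ walks of $t$ steps with independent randomness, and let $M_1,\dots,M_s$ be the models given by their endpoints. A step does not depend on which assignments the solver returns, so these models are independent and identically distributed.

Theorem 4.2 gives the stated number of calls. It also shows that each $M_i$ contains $x$ with a probability $r$ such that $|r-q|\le(8/9)^t\le\epsilon\lambda/2$. Lemma 3.1 with $\eta=\epsilon\lambda/2$ now bounds the bias by $\epsilon|g|/2$ and the error probability by $2e^{-s\epsilon^2\lambda^2/2}\le\delta$. ∎

## 5 Related work

The estimator and the theorem are due to Maene et al. (2024). They also write WeightME as an affine function of an indicator and apply the inequality of Hoeffding (1963). The identity $g=\ell(q)$ is a case of Fisher's identity for the score. Section 3 shortens their calculation, and we claim no new idea there. Lemma 3.1 does correct their bias bound for approximate samplers (Appendix B).

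For the number of SAT calls, Maene et al. cite the approximate counter of Chakraborty et al. (2016). The closest sampling result is UniSamp (Delannoy & Meel, 2022), which generates almost uniform models with $O(\log n)$ SAT calls. Like UniGen (Chakraborty et al., 2014) and PAWS (Ermon et al., 2013), it first counts approximately and then controls the size of a random cell. Bellare et al. (2000) sample exactly, using $n$-wise independent hashing and polynomially many oracle calls. UniWit (Chakraborty et al., 2013) needs no counter, but guarantees only a constant-factor lower bound like (1), which alone is too weak for Lemma 3.1.

The shortest complete proof of part (c) that we can assemble from earlier work combines a rough count in the style of Stockmeyer (1983) with XORSample (Gomes et al., 2006). That route needs the same encoding, union bound and binary search as ours. In addition, it needs a second-moment analysis of the count, an amplification of its confidence, and an analysis of conditioning on successful trials and of their number. The symmetry and contraction paragraphs of Section 4.1 replace all three.

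The ingredients of the walk are classical. The union bound is the isolation argument of Sipser (1983) and Valiant & Vazirani (1986). Binary search over the hash length goes back to Stockmeyer (1983), and is applied to nested cells by Chakraborty et al. (2016). The contraction is Doeblin's argument. Resampling under random constraints that the current state satisfies is the principle behind Swendsen & Wang (1987) and MC-SAT (Poon & Domingos, 2006). Sinclair & Jerrum (1989) used a Markov chain to turn crude estimates into accurate samples. Encodings of weights by extra bits appear in Chakraborty et al. (2015) and Dudek et al. (2020). Our contribution is to combine these ideas in the partner walk, which we have not seen elsewhere.

## 6 Limitations

Theorem 4.2 bounds the total variation distance. This suffices for WeightME, but it is not the two-sided multiplicative guarantee that UniSamp gives for each model. As in the original result, exact unbiasedness requires exact samples, and the guarantee concerns one partial derivative at a time. The same samples serve all variables, and replacing $\delta$ by $\delta/n$ makes the guarantee simultaneous over those that satisfy the hypotheses.

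The number of calls grows logarithmically with the bit length of the weights, as it does in the reduction of Dudek et al. (2020). The solver must also return assignments. This is unavoidable unless RP = NP: a polynomial-time sampler that used $O(\log n)$ yes/no answers could be run on all answer sequences to find a model. Finally, long parity constraints can be hard for solvers, and we make no claim about practical running time.

## 7 Conclusion

We proved the WeightME guarantee from first principles, including its logarithmic bound on SAT calls. The relative error of the gradient is a rescaled additive error of one marginal, and a symmetric walk makes that error small in constantly many steps. It would be interesting to know whether the walk still mixes quickly with sparse parity constraints.

## A Proof of Hoeffding's Inequality

We recall the standard proof. Let $\hat q$ be the mean of $s$ independent Bernoulli variables with mean $r$, and put $F(\theta)=\ln(1-r+re^\theta)-r\theta$. Then $F(0)=F'(0)=0$ and $F''(\theta)=\rho(1-\rho)\le1/4$, where $\rho=re^\theta/(1-r+re^\theta)$. Hence $F(\theta)\le\theta^2/8$. Markov's inequality with $\theta=4\gamma$ gives

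$$
\Pr(\hat q-r\ge\gamma)\le e^{-s\theta\gamma}\,\mathbb E\,e^{s\theta(\hat q-r)}=e^{s(F(\theta)-\theta\gamma)}\le e^{-2s\gamma^2}.
$$

Exchanging the outcomes $0$ and $1$ gives the same bound for the lower tail. ∎

## B Bias of Approximate Samplers

Suppose that a sampler outputs each model with its exact probability times a factor in $[1-\eta,1+\eta]$. The appendix of Maene et al. (2024) asserts that WeightME then has relative bias at most $\eta$. This can fail, because the summands of $\hat g$ have both signs.

In Example 1, give the model $01$ probability $(1-\eta)/3$ and the other two models probability $(1+\eta/2)/3$ each. Then $r-q=\eta/3$ and $q-p=1/6$, so the relative bias is $2\eta$.

Their conclusion holds with a smaller tolerance. Every such sampler has $|r-q|\le\eta$, so Lemma 3.1 applies to it whenever $\eta<\epsilon\lambda$.

## C Fewer Calls in Expectation

This appendix is not needed for Theorem 2.3. Samplers based on counting can reuse one count for all samples, and the walk can likewise pay its logarithmic cost only once.

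**Proposition C.1.** *Any $T$ steps of the partner walk, with or without restarts, can be carried out with $O(\log(N+2)+T)$ SAT calls in expectation.*

*Proof.* If $|S|=1$, the first binary search detects this and no more calls are needed. Otherwise, put $m=\log_2(|S|-1)$, and let $J$ be the last index with $C_J(u)\ne\{u\}$ in a given step.

As computed in the proof of Theorem 4.2, $|C_j(u)|-1$ is a sum of pairwise independent indicators. Its mean is $2^{m-j}$, and its variance is at most its mean. The inequalities of Markov and Chebyshev give

$$
\Pr(J\ge j)\le2^{m-j},\qquad \Pr(J<j)\le2^{j-m}\qquad(0\le j\le N+1).
$$

So $\mathbb E|J-m|$ is bounded by an absolute constant, for every $u$.

Use binary search in the first step only. In each later step, start from the index $J'$ found in the previous step and move up or down one index at a time. Including the uniqueness test, this takes at most $|J-J'|+3\le|J-m|+|J'-m|+3$ calls, which is $O(1)$ in expectation. ∎
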